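# The Price of Protecting Prompts: Minimax Rates for Private Alignment under General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wu, Weng and Orabona (2025) give a pure differentially private method for alignment under general preferences, with a duality gap of order $(n\epsilon)^{-1/2}+m^{-1/2}$. It uses $n$ protected records and $m$ unprotected prompts, and it assumes that the policy class $\Pi$ is closed under a mirror-descent update. We show that, at their step size, a finite class with this property contains a single policy. We then determine what can be achieved for arbitrary finite classes by learners that, like theirs, output a mixture over $\Pi$.

Let $L=\log|\Pi|$. With concentrability $C$ and no unprotected prompts, the minimax gap for large samples and rich classes is $\Theta(C^{1/4}L^{3/4}/\sqrt{n\epsilon})$, even when the preference function is known. Without a coverage bound it is $\Theta((L^2/n\epsilon)^{1/3})$, which separates pure from approximate privacy for zero-sum games. Adding $m$ unprotected prompts changes the latter rate to
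$$\widetilde\Theta\big(\min\{(n\epsilon)^{-1/3},\ (n\epsilon m)^{-1/4},\ m^{-1/2}\}\big).$$
In the middle regime, the two samples together are polynomially more useful than either one alone.

## 1. Introduction

When preferences are not transitive, alignment aims at an equilibrium of a zero-sum game between policies (Munos et al., 2023). The payoffs are averages over prompts. The equilibrium can therefore reveal users' prompts, even if the preference function is public.

Zhou et al. (2025) gave the first private guarantee in this setting, through an iterative version of Square$\chi$PO. In the central model of differential privacy (DP), their bound is
$$\mathsf{DG}(\hat\pi)\lesssim C_{\sf uni}\left(V_{\max}\frac{\log|\Pi|}{\sqrt m}+\Big(1+\frac1{\sqrt\epsilon}\Big)\sqrt{\frac{\log(|\mathcal L||\Pi|)}{n}}+\sqrt{\alpha\log|\Pi|}\right).\tag{1}$$
Here $\mathcal L$ is a class containing the true preference function, $\alpha$ is the label corruption level, $C_{\sf uni}$ measures coverage, and $V_{\max}$ bounds implicit rewards. The self-play stage runs on $m$ additional prompts that receive no protection.

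The bound also requires $\Pi$ to be closed under the self-play update. Proposition 2.1 shows that no finite class with two or more policies is closed at the step size they use. We therefore ask how far (1) can be improved for arbitrary finite classes.

> **Q1.** Can the factor $1/\sqrt\epsilon$ be removed when coverage is good?

**Contribution 1.** It cannot, even with known preferences and a constant number of responses. The optimal rate is $C^{1/4}L^{3/4}/\sqrt{n\epsilon}$, so the correct exponent of $\log|\Pi|$ is $3/4$. The matching algorithm needs neither closure nor unprotected prompts. With bounded density ratios it needs no preference class either, and corruption costs $\Theta(\alpha)$.

Under approximate DP, matrix games can be solved at a square-root rate with no coverage condition (González et al., 2024). Query release, the standard source of hard private games, was recently shown to admit a square-root rate under pure DP as well (Fitzsimons, 2026).

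> **Q2.** Does pure DP allow a square-root rate without coverage?

**Contribution 2.** No. The optimal rate is $(L^2/n\epsilon)^{1/3}$, up to an absolute constant. The lower bound applies to private stochastic matrix games in general.

> **Q3.** What are the $m$ unprotected prompts worth?

**Contribution 3.** Without a coverage condition, we determine the trade-off up to logarithmic factors. Fewer than $(n\epsilon)^{1/3}$ public prompts do not help. Beyond $n\epsilon$, the protected prompts no longer help. In between, the optimal gap is $(n\epsilon m)^{-1/4}$, the geometric mean of the two rates that are added in (1).

Appendix A discusses further related work and the origins of our tools.

## 2. Preliminaries

### 2.1 Alignment under General Preferences

The prompt set $\mathcal X$ and the response set $\mathcal A$ are finite, of arbitrary size. Prompts follow an unknown distribution $\rho$. The preference function $\ell^\star(x,a,b)=2\mathcal P^\star(a\succ b\mid x)-1$ takes values in $[-1,1]$ and is antisymmetric in $(a,b)$.

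We assume $|\Pi|\le N$ with $N\ge3$, and write $L=\log N$. Define the antisymmetric matrices
$$G_x(\pi,\pi')=\mathbb E_{a\sim\pi(x),\,b\sim\pi'(x)}\,\ell^\star(x,a,b),\qquad G=\mathbb E_{x\sim\rho}G_x .$$

A learner outputs a mixture $p\in\Delta(\Pi)$, as iterative Square$\chi$PO does. For a matrix $H$, put $\operatorname{gap}_H(p)=\max_\pi(Hp)_\pi$. By antisymmetry, the duality gap is $\mathsf{DG}(p)=2\operatorname{gap}_G(p)$, and some mixture has gap zero. We identify a sequence of policies with its uniform mixture.

Let $w_\pi=\pi/\pi_{\sf ref}$. The concentrability of $\pi$ is $\mathcal C^\pi=\mathbb E_{\pi_{\sf ref}}[w_\pi^2]$. We say that *coverage is at most $C$* if $\max_{\pi\in\Pi}\mathcal C^\pi\le C$. With $B=\max_\pi\|w_\pi\|_\infty$, we have $\max_\pi\mathcal C^\pi\le B\le C_{\sf uni}$.

Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

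### 2.2 Privacy and the Minimax Gap

The learner receives $n$ i.i.d. protected records $(x_i,a_i^0,a_i^1,y_i)$. Both responses are drawn independently from $\pi_{\sf ref}(x_i)$, and the label $y_i\in\{\pm1\}$ has mean $\ell^\star(x_i,a_i^1,a_i^0)$. The learner also receives $m\ge0$ independent public prompts $x'_1,\dots,x'_m\sim\rho$.

The learner is *$\epsilon$-DP* if, for every public sample, replacing one protected record changes the probability of any output event by a factor of at most $e^\epsilon$. We take $\epsilon\le1$.

Until Section 4.4, the learner knows $\ell^\star$. This is the case $|\mathcal L|=1$, $\alpha=0$ of (1), and it describes self-play against a fixed judge. A *problem* is the known tuple $(\mathcal X,\mathcal A,\pi_{\sf ref},\ell^\star,\Pi)$.

Let $\mathfrak M_C$ be the infimum of all $\eta$ with the following property: every problem with $|\Pi|\le N$ has an $\epsilon$-DP learner that achieves $\mathsf{DG}\le\eta$ with probability at least $2/3$, under every $\rho$ with coverage at most $C$. We allow $C=\infty$.

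### 2.3 The Closure Assumption

Fix a prompt $x$. Let $F(q)=D_{\chi^2}(q\|\pi_{\sf ref}(x))+D_{\sf KL}(q\|\pi_{\sf ref}(x))$, with Bregman divergence $D_F$. Following Huang et al. (2024), Zhou et al. assume that $\Pi$ is closed under applying, at every prompt, the update
$$q\mapsto\operatorname*{argmax}_{q'\in\Delta(\mathcal A)}\Big\{\mathbb E_{a\sim q',b\sim q}\,\ell^\star(x,a,b)-\beta F(q')-\tfrac{\beta}{\eta_0}D_F(q',q)\Big\}.\tag{2}$$
The update is defined for $q$ of full support. Their analysis takes $\beta=T^{-1/2}$ and $\eta_0=1/T$.

**Proposition 2.1.** *If $0<\eta_0\le\beta^2$, every nonempty finite class of full-support policies that is closed under (2) has exactly one element.*

The proof is in Appendix B. The proposition does not concern infinite classes handled through covering numbers.

## 3. Lower Bound

### 3.1 Intuition

A private learner can hide one choice among $N$ policies cheaply. We make it take $k$ such choices at once.

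Most prompts play a public game that penalizes any mixture not spread over $k$ blocks of policies. A fraction of about $\eta$ of the prompts favors one secret policy in each block. An $\eta$-equilibrium must then reveal about $kL$ bits, all carried by about $\eta n$ records. This forces $\epsilon\eta n\gtrsim kL$.

Coverage limits the number of blocks that the public game can enforce. To hide the secret from the public prompts, we spread a weaker signal over more records.

### 3.2 Main Result

Define
$$k_C(\eta)=\min\Big\{\frac{\sqrt{CL}}{\eta},\frac1{\eta^2}\Big\}\quad(C<\infty),\qquad k_\infty(\eta)=\frac L{\eta^2}.$$

**Theorem 3.1.** *There are absolute constants $c,C_0,N_0>0$ such that the following holds. Let $N\ge N_0$, $C\in[C_0,\infty]$ and $N^{-1/8}\le\eta\le c$. Suppose that*
$$m\le\frac{cL}{\eta^2}\qquad\text{and}\qquad n\epsilon\le\frac{c\,L\,k_C(\eta)}{\max\{\eta,\ m\eta^2/L\}}.$$
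*Then there is a problem with $|\Pi|\le N$ and $B\le C$ on which every $\epsilon$-DP learner has $\mathbb P(\mathsf{DG}>\eta)\ge1/2$ for some $\rho$.*

For finite $C$, the problem has at most $C$ responses and a uniform reference policy. The proof is in Appendix C.

## 4. Matching Upper Bounds

Fix a failure probability $\zeta\in(0,1)$. Write $L_\zeta=\log(N/\zeta)$ and $\Lambda=\log(nN/\zeta)$. For $I\subseteq[n]$, put $G_I=\frac1n\sum_{i\in I}G_{x_i}$, and let $\hat G=G_{[n]}$. Proofs for this section are in Appendix D.

### 4.1 Without Public Prompts

> **Algorithm 1.** Given $k$, output $\omega\in\Pi^k$ with probability proportional to $\exp\big(-\frac{n\epsilon}{4}\operatorname{gap}_{\hat G}(\omega)\big)$.

Sampling shows that $\eta$-equilibria with $k\asymp L/\eta^2$ exist. Under coverage, a discrepancy argument reduces this to $k\asymp\sqrt{CL}/\eta$.

**Theorem 4.1.** *Algorithm 1 is $\epsilon$-DP. If coverage is at most $C\in[1,\infty]$, a suitable $k$ gives, with probability at least $1-\zeta$,*
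$$\mathsf{DG}\lesssim\min\left\{\frac{C^{1/4}L_\zeta^{3/4}}{\sqrt{n\epsilon}},\ \Big(\frac{L_\zeta^2}{n\epsilon}\Big)^{1/3}\right\}.$$

### 4.2 With Public Prompts

The second algorithm perturbs the game in the directions seen in the public sample. It then turns randomized self-play into a pure DP mechanism.

> **Algorithm 2.** Given $\eta$, set $T=\lceil100\Lambda/\eta^2\rceil$ and $s=\eta/(10\sqrt\Lambda)$.
>
> 1. For a matrix $H$, let $P_H$ be the law of $\omega=(\pi_1,\dots,\pi_T)$, where $\pi_t$ is drawn with probability proportional to $\exp\big(\eta\sum_{j<t}H(\pi_t,\pi_j)\big)$.
> 2. Let $\Phi\xi=m^{-1/2}\sum_{j\le m}\xi_jG_{x'_j}$ and $\bar P_H=\mathbb E_{\xi\sim\mathcal N(0,s^2I_m)}P_{H+\Phi\xi}$.
> 3. To each sub-dataset $S$ assign the law $p_S=\bar P_H$ with $H=\frac1n\sum_{x\in S}G_x$.
> 4. Output $\omega$ using the mechanism of Lemma 5.1 for this family.

**Theorem 4.2.** *Algorithm 2 is $\epsilon$-DP. If $1\le m\le n\epsilon$, a suitable $\eta$ gives, with probability at least $1-\zeta$ and with no coverage condition,*
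$$\mathsf{DG}\lesssim\Lambda^{3/2}(n\epsilon m)^{-1/4}.$$

### 4.3 Minimax Rates

**Corollary 4.3.** *Suppose $n\epsilon\ge L^2$ and $N\ge N_1(n+m)^4$, where $N_1$ is a large absolute constant.*

*(i) If $m=0$, $C_0\le C<\infty$ and $n\epsilon\ge C^{3/2}L^{5/2}$, then*
$$\mathfrak M_C\asymp C^{1/4}L^{3/4}/\sqrt{n\epsilon}.$$
*Without the last condition, Theorem 4.1 is tight within a factor $O(L^{1/3})$.*

*(ii) If $m=0$, then $\mathfrak M_\infty\asymp(L^2/n\epsilon)^{1/3}$.*

*(iii) For every $m\ge1$, we have $\mathfrak r\lesssim\mathfrak M_\infty\lesssim L^{3/4}\,\mathfrak r$, where*
$$\mathfrak r=\min\left\{\Big(\frac{L^2}{n\epsilon}\Big)^{1/3},\ \Big(\frac{L^3}{n\epsilon m}\Big)^{1/4},\ \Big(\frac Lm\Big)^{1/2}\right\}.$$

**The role of mixed equilibria.** If a single policy in $\Pi$ has gap zero, Algorithm 1 with $k=1$ achieves $\sqrt{L/n}+L/(n\epsilon)$. Privacy then costs only a lower-order term. Part (i) shows that the need to mix makes it the leading term.

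**Comparison with private games.** For bilinear games under $(\epsilon,\delta)$-DP, González et al. (2024) obtain $\sqrt{L/n}+(L^{3/2}\sqrt{\log(1/\delta)}/n\epsilon)^{1/2}$. They derive a square-root lower bound from synthetic data generation, with no coverage restriction. To our knowledge, no larger lower bound was known under pure DP. Part (i) reaches that order with a constant number of responses, and part (ii) exceeds it polynomially.

**Interplay between public and protected prompts.** At $m=(n\epsilon)^{2/3}$, each sample alone gives a gap of about $(n\epsilon)^{-1/3}$. Together they give $(n\epsilon)^{-5/12}$, up to logarithms.

### 4.4 Unknown Preferences and Corruption

Now let $\ell^\star$ be unknown. Before the learner sees the data, each label is independently replaced, with probability $\alpha\le1/2$, by a draw from an arbitrary distribution. This is the $\mathsf{cDP}$ model of Zhou et al.

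**Corollary 4.4.** *Each of the following is achieved by an $\epsilon$-DP learner with probability at least $1-\zeta$.*

*(a) If $\ell^\star$ lies in a known finite class $\mathcal L$, the bounds of Theorems 4.1 and 4.2 hold with the additional term $B\big(\sqrt{\log(2|\mathcal L|/\zeta)/(n\epsilon)}+\sqrt\alpha\big)$.*

*(b) If $B=O(1)$, then $\mathsf{DG}\lesssim L_\zeta^{3/4}/\sqrt{n\epsilon}+\alpha$, with no preference class and $m=0$. Under the conditions of Corollary 4.3(i), this is minimax optimal for constant $\zeta$ and any constant bound on $B$ of at least $C_0$.*

By (a), the bound (1) holds without closure, without public prompts and without its first term, at the cost of at most a factor $L^{1/4}$. By Corollary 4.3(i), that factor is necessary.

## 5. Key Techniques Highlight

Two lemmas drive Theorem 4.2. The first gives a pure DP mechanism whose accuracy depends only on *deletions from the observed dataset*. This matters because the set of possible prompts can be arbitrarily large.

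**Lemma 5.1.** *For each sub-dataset $S$, let $p_S$ be a positive distribution on a finite set. Put $\kappa=\epsilon/4$, let $d_H$ denote Hamming distance, and define*
$$q_D(\omega)=\max_{D'\in\mathcal X^n}\ e^{-2\kappa d_H(D,D')}\min_{I\subseteq[n]}e^{\kappa|I|}p_{D'\setminus I}(\omega).$$
*Sampling $\omega$ with probability proportional to $q_D(\omega)$ is $\epsilon$-DP, and*
$$\min_Ie^{\kappa|I|}p_{D\setminus I}(\omega)\ \le\ q_D(\omega)\ \le\ \max_Ie^{-\kappa|I|}p_{D\setminus I}(\omega).$$

*Proof.* Replacing one record changes $q_D(\omega)$, and hence its total mass, by a factor of at most $e^{2\kappa}$. This proves privacy. Taking $D'=D$ gives the left inequality. For the right one, given $D'$, take $I$ to be the positions where $D'$ and $D$ differ, so that $D'\setminus I=D\setminus I$. ∎

The second lemma says that the public prompts nearly represent the effect of every deletion.

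**Lemma 5.2.** *Let $1\le m\le n$. With probability at least $1-\zeta/3$, every $I\subseteq[n]$ has a decomposition $G_I=\Phi v+R$ with*
$$\|v\|_2^2\lesssim\frac{|I|}n,\qquad\|R\|_\infty^2\lesssim\frac{|I|}n\cdot\frac{\Lambda^3}m.$$

The Gaussian noise masks $\Phi v$, and the randomness of self-play masks $R$. Both cost a squared norm in log-likelihood. The total cost is thus linear in $|I|$, as Lemma 5.1 requires.

## 6. Discussion

The lower bounds concern learners that output mixtures over $\Pi$. A learner that knows $\ell^\star$ and may deploy any policy can solve the game at each prompt separately, without data. The cost identified here comes from having to stay within a model class.

Both algorithms are computationally inefficient. A factor of up to $L^{3/4}$ remains in Corollary 4.3(iii). When coverage is bounded and there are also many public prompts, our upper and lower bounds apply but need not match.

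## 7. Conclusion

For arbitrary finite policy classes with bounded coverage, the $(n\epsilon)^{-1/2}$ rate of iterative Square$\chi$PO is attainable without public data and cannot be improved. Without coverage, pure privacy forces a cube-root rate. Restoring the square root then takes about $n\epsilon$ public prompts.

## A. Additional Related Work

**Private alignment.** Weng et al. (2026) sharpen the corruption terms of Square$\chi$PO under local label privacy and Bradley–Terry preferences. Cho and Sun (2026) prove a lower bound for linear rewards under approximate DP. Both concern reward-based objectives.

**Sparse solutions and packing.** Algorithm 1 applies the exponential mechanism (McSherry and Talwar, 2007) to sparse objects, as Blum et al. (2013) do. Sparse equilibria by sampling go back to Althöfer (1994). Sparsification by vector balancing appears in Dadush et al. (2018) and Reis and Rothvoss (2022). Our lower bound ends with a standard private packing argument (Hardt and Talwar, 2010; Acharya et al., 2021). Its new ingredient is the family of games.

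**Pure DP and public data.** Hsu et al. (2013) solve games privately by sampling from multiplicative weights. Distance-penalized likelihoods appear in Borgs et al. (2018). Fitzsimons (2026) applies a likelihood envelope to multiplicative-weights transcripts, which is the closest precedent for Algorithm 2. That guarantee, like the efficient one of Zou (2026), depends on the size of the data universe. Lemma 5.1 avoids this dependence by combining the envelope with the idea of down sensitivity (Raskhodnikova and Smith, 2016). Lemma 5.2 uses Maurey's method at several scales, following Rudelson and Vershynin (2008). Alon et al. (2019) study public samples in private classification.

## B. Additional Details on Section 2

*Proof of Proposition 2.1.* Fix $x$, and let $S$ be the antisymmetric matrix $\ell^\star(x,\cdot,\cdot)$. The image $q'$ of $q$ under (2) has full support and satisfies, modulo constant vectors,
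$$(1+\eta_0)\nabla F(q')=\nabla F(q)+(\eta_0/\beta)Sq.\tag{3}$$

Suppose $q_1$ and $q_2$ have the same image. Subtract the two equations and pair with $q_1-q_2$. Antisymmetry gives $\langle\nabla F(q_1)-\nabla F(q_2),q_1-q_2\rangle=0$, so $q_1=q_2$ by strict convexity. Hence the update permutes the finite set $\Pi_x=\{\pi(x):\pi\in\Pi\}$.

By Brouwer's theorem, some $q^\circ$ maximizes $q\mapsto\langle q,Sq^\circ\rangle-\beta F(q)$. It has full support, and $\beta\nabla F(q^\circ)=Sq^\circ$ modulo constants. Subtract $\eta_0/\beta$ times this identity from (3) and pair with $q'-q^\circ$. The three-point identity and antisymmetry give
$$\eta_0D_F(q',q^\circ)+(1+\eta_0)D_F(q^\circ,q')+D_F(q',q)-D_F(q^\circ,q)=\tfrac{\eta_0}\beta\langle q'-q^\circ,S(q-q')\rangle.$$

Since $D_F\ge D_{\sf KL}$, Pinsker's inequality bounds the right side by
$$\tfrac{\eta_0}\beta\|q'-q^\circ\|_1\|q-q'\|_1\le(\eta_0/\beta)^2D_F(q',q^\circ)+D_F(q',q).$$
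As $(\eta_0/\beta)^2\le\eta_0$, we get $(1+\eta_0)D_F(q^\circ,q')\le D_F(q^\circ,q)$.

Sum this over $q\in\Pi_x$. Because the update is a permutation, every term must vanish. So $\Pi_x=\{q^\circ\}$ for each $x$. ∎

## C. Additional Details on Section 3

We first record a standard Kashin-type fact.

**Lemma C.1.** *There is an absolute integer $K_0$ such that, for each $r$, some $W\in\{\pm1\}^{K_0r\times r}$ satisfies $\frac1{K_0r}\|Wv\|_1\ge\frac18\|v\|_2$ for all $v$.*

*Proof.* Take independent uniform signs. For a unit vector $v$, each $|(Wv)_h|$ is $O(1)$-sub-Gaussian, with mean in $[1/\sqrt2,1]$ by Khintchine's inequality. Their average lies in $[1/2,3/2]$ except with probability $2e^{-\Omega(K_0r)}$.

For large $K_0$, some $W$ therefore has this property at all points of a $1/5$-net of the sphere of size at most $11^r$. On the whole sphere the average is then at most $15/8$, and at least $1/2-3/8$. ∎

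### Proof of Theorem 3.1

Put $t=5\eta$. Then $\mathsf{DG}\le\eta$ means $\operatorname{gap}_G\le t/10$.

**Parameters.** Let $Q=\lfloor N^{1/4}\rfloor\ge16$, and let $\bar d$ be the largest odd integer at most $\frac14\log_2N$.

If $C=\infty$, set $d=\bar d$, $J=\theta=1$ and $r=\lfloor(100t)^{-2}\rfloor$.

If $C<\infty$, let $U=(100t)^{-2}/2$, and let $d$ be the largest odd integer at most $\min\{\bar d,U\}$. With independent uniform signs $\xi_i$, set
$$r=\min\Big\{\Big\lfloor\frac C{2K_0+2}\Big\rfloor,\Big\lfloor\frac Ud\Big\rfloor\Big\},\qquad\theta=\frac1d\,\mathbb E\Big|\sum_{i\le d}\xi_i\Big|,\qquad J=\Big\lfloor\frac\theta{100t\sqrt r}\Big\rfloor.$$
Here $(2d)^{-1/2}\le\theta\le d^{-1/2}$ and $dr\le U$, so $J\ge1$. Moreover $dr\asymp\min\{CL,\eta^{-2}\}$.

In both cases,
$$k:=Jdr\asymp k_C(\eta),\qquad\frac\theta{J\sqrt r}\ge100t,\qquad Jr\le\eta^{-2}\le N^{1/4}.$$

**Policies.** The $k$ *blocks* are the triples $b=(j,i,g)\in[J]\times[d]\times[r]$. Each block contains $Q$ *candidate* policies. There is also a *test* policy $z=(j,\mathbf s,h)$ for each $j\in[J]$, $\mathbf s\in\{\pm1\}^d$ and $h\in[K_0r]$. Thus $|\Pi|=Jr(dQ+K_02^d)\le N$ for large $N$.

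Define
$$M\big((j,\mathbf s,h),(j',i,g)\big)=\theta\,\mathbf 1\{j=j'\}\,\mathbf s_iW_{hg},$$
and let $\bar M(z)$ be the average of $M(z,b)$ over blocks.

For $v\in\mathbb R^k$, write $v_{j,i}\in\mathbb R^r$ for its pieces. Optimizing over $\mathbf s$ and averaging over $(j,h)$, Lemma C.1 gives
$$\max_z(Mv)_z\ge\frac\theta{8J}\sum_{j,i}\|v_{j,i}\|_2\ge\frac{\theta\|v\|_1}{8J\sqrt r}\ge12t\,\|v\|_1.\tag{4}$$

**Prompts.** There are four disjoint kinds of prompts. Preferences are extended antisymmetrically and are otherwise zero. The parameters $\tau,\gamma\le1/2$ are fixed below and satisfy $\tau\gamma=t$.

1. *Comparison prompts* have total mass $1/4$.
   - For $C<\infty$, the prompt is a uniform $\xi\in\{\pm1\}^{J\times d}$, and $\mathcal A=([K_0r]\sqcup[r])\times\{\pm1\}$. A candidate in block $(j,i,g)$ plays $(g,\xi_{j,i})$. The test $(j,\mathbf s,h)$ plays $(h,\operatorname{sign}\sum_i\mathbf s_i\xi_{j,i})$. The preference of $(h,u)$ over $(g,u')$ is $uu'W_{hg}$.
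   - For $C=\infty$, there is one prompt. Each policy plays its own response, and the preference of test $z$ over a candidate in block $b$ is $M(z,b)$.

   In either case, test $z$ has expected payoff $M(z,b)$ against a candidate in block $b$.

2. An *offset prompt* has mass $1/4$. Name three responses $+,-,0$, and let the preference of $\pm$ over $0$ be $\pm1$. Candidates play $0$. Test $z$ plays a random sign with mean $-\bar M(z)$.

3. *Signal prompts* $x\in\{0,1\}^\Pi$ have total mass $\tau$. Name two responses $0,1$. Policy $\pi$ plays $x_\pi$, and $\ell^\star(x,a,a')=a-a'$.

4. A *null prompt*, at which all responses tie, has the remaining mass.

The reference policy is uniform, so $B\le|\mathcal A|\le C$.

A secret $\sigma\in[Q]^k$ marks one candidate in each block. Under $\rho_\sigma$, the coordinates of a signal prompt are independent, with mean $\frac12+\gamma$ at marked policies and $\frac12$ elsewhere. Under $\rho_0$, all means are $\frac12$. Only the prompt distribution depends on $\sigma$.

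The game under $\rho_\sigma$ is a sum of two antisymmetric parts. The first gives test $z$ the payoff $\frac14(M(z,b)-\bar M(z))$ against a candidate in block $b$, and is zero between two tests or two candidates. The second is $t(\mathbf 1\{\pi\text{ marked}\}-\mathbf 1\{\pi'\text{ marked}\})$.

**No mixture solves two distant secrets.** Suppose $\operatorname{gap}_G(p)\le t/10$ under $\rho_\sigma$. The uniform mixture of marked policies has payoff zero against every policy in the first part. Its total payoff against $p$ is therefore $t(1-p(\text{marked}))$. Hence $p(\text{marked})\ge0.9$.

Suppose $p$ also has gap at most $t/10$ under $\rho_{\sigma'}$, where $\sigma'$ agrees with $\sigma$ on at most $k/2$ blocks. Then $p$ puts mass at least $0.8$ on these blocks.

Let $p_b$ be the mass of block $b$, and put $v_b=p_b-\frac1k\sum_{b'}p_{b'}$. The entries of $v$ sum to zero, and their sum over the agreeing blocks is at least $0.3$. So $\|v\|_1\ge0.6$. By (4), some test has payoff against $p$ at least
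$$\tfrac14\max_z(Mv)_z-t\ge0.8\,t,$$
a contradiction.

Each word in $[Q]^k$ agrees with at most $2^kQ^{k/2}$ words in more than $k/2$ places. A greedy choice thus gives a set $\Sigma$ of at least $Q^{k/2}2^{-k}\ge Q^{k/4}$ secrets whose sets of successful outputs are disjoint.

**Information bound.** Let $\mathbb P_\sigma$ and $\mathbb P_0$ be the joint laws of the public sample and the output under $\rho_\sigma$ and $\rho_0$. The public sample contributes at most $4m\tau k\gamma^2$ to $D_{\sf KL}(\mathbb P_\sigma\|\mathbb P_0)$.

Couple the protected samples so that they differ only at signal prompts. Their expected Hamming distance is at most $n\tau$. Group privacy, joint convexity of KL divergence and the chain rule give
$$D_{\sf KL}(\mathbb P_\sigma\|\mathbb P_0)\le4mkt\gamma+\epsilon n\tau.$$

Choose $\gamma=\min\{\frac12,\frac{\log Q}{128mt}\}$, with $\gamma=\frac12$ if $m=0$. Then $\tau=t/\gamma\asymp\max\{\eta,m\eta^2/L\}$. For small $c$, the hypotheses give $\tau\le1/2$ and $\epsilon n\tau\le\frac1{32}k\log Q$. The divergence is therefore at most $\frac1{16}k\log Q$.

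By Fano's inequality, the average success probability over $\Sigma$ is at most
$$\frac{\frac1{16}k\log Q+\log2}{\frac14k\log Q}\le\frac12.\qquad∎$$

## D. Additional Details on Sections 4 and 5

### D.1 Proof of Theorem 4.1

We use the following theorem of Banaszczyk (1998). If $v_1,\dots,v_j$ have Euclidean norm at most one, and a convex body $\mathcal K$ has standard Gaussian measure at least $1/2$, then some signed sum $\sum_i\pm v_i$ lies in $5\mathcal K$.

**Lemma D.1.** *If coverage is at most $C$, then for each $k\ge1$ some $\omega\in\Pi^k$ has $\operatorname{gap}_G(\omega)\lesssim\min\{\sqrt{CL}/k,\sqrt{L/k}\}$.*

*Proof.* The second bound follows by sampling from an exact equilibrium and applying Hoeffding's inequality.

For the first, let $u_\pi(x,b)=\mathbb E_{a\sim\pi(x)}\ell^\star(x,a,b)$. In $L^2(\rho\otimes\pi_{\sf ref})$,
$$G(\pi,\pi')=\langle u_\pi,w_{\pi'}\rangle,\qquad\|u_\pi\|\le1,\qquad\|w_{\pi'}\|\le\sqrt C.$$
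The set $\{y:\max_\pi|\langle u_\pi,y\rangle|\le\sqrt{2\log(8N)}\}$ has Gaussian measure at least $3/4$. Let $\mathcal K$ be its intersection with a large ball.

Given a sequence of $2j$ policies, apply Banaszczyk's theorem to $v_i=(w_{\pi_{2i-1}}-w_{\pi_{2i}})/(2\sqrt C)$. Keep one policy from each pair according to its sign. The average of the $w$'s changes by $\frac{\sqrt C}j\sum_i\pm v_i$, so the gap changes by $O(\sqrt{CL}/j)$.

Start with a sequence of length $2^ik$ that approximates an equilibrium as closely as desired, and halve it $i$ times. The errors sum to $O(\sqrt{CL}/k)$. ∎

The score $\operatorname{gap}_{\hat G}$ has sensitivity $2/n$, so Algorithm 1 is $\epsilon$-DP. With probability at least $1-\zeta$, we have $\|\hat G-G\|_\infty\lesssim\sqrt{L_\zeta/n}$, and the sampled score exceeds the minimum by $O(kL_\zeta/(n\epsilon))$. Hence
$$\mathsf{DG}\lesssim\min\Big\{\frac{\sqrt{CL}}k,\sqrt{\frac Lk}\Big\}+\frac{kL_\zeta}{n\epsilon}+\sqrt{\frac{L_\zeta}n}.$$

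If $n\epsilon<L_\zeta$, the theorem is trivial. Otherwise take the better of $k\asymp(C/L_\zeta)^{1/4}\sqrt{n\epsilon}$ and $k\asymp(n\epsilon)^{2/3}L_\zeta^{-1/3}$. In both cases the last term is dominated by the others. ∎

### D.2 Proof of Lemma 5.2

Write $f_V(x)=\langle V,G_x\rangle$. Let $\mu_n$ and $\mu_m$ be the empirical measures of the protected and public prompts. Consider the levels $u=2^{-1},\dots,2^{-j}$, where $j\lesssim\Lambda$ and $2^{-j}\le m^{-1/2}$.

Let $\mathcal V_u$ consist of all averages of $\lceil2\log(8n)/u^2\rceil$ matrices, each of which is zero or a signed matrix unit. Then $\log|\mathcal V_u|\lesssim\Lambda^2/u^2$.

Any $V$ with $\|V\|_1\le1$ is the mean of a random matrix that is zero or a signed matrix unit. Average independent copies of it. Hoeffding's inequality and a union bound show that some $V'\in\mathcal V_u$ has $|f_V-f_{V'}|\le u$ on all $n+m\le2n$ observed prompts.

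For a fixed event $A$, Chernoff bounds give $\mu_n(A)\le2\rho(A)+2z/n$ and $\rho(A)\le2\mu_m(A)+2z/m$, except with probability $2e^{-z}$. Apply this to all events $\{|f_{V'}|>2u\}$ with $V'\in\mathcal V_u$, taking $z\asymp\Lambda^2/u^2$. With probability at least $1-\zeta/3$, for all levels $u$ and all $\|V\|_1\le1$,
$$\mu_n(|f_V|>3u)\le4\mu_m(|f_V|>u)+O\big(\Lambda^2/(u^2m)\big).$$

For $|f|\le1$, we have $f^2\lesssim1/m+\sum_uu^2\mathbf 1\{|f|>3u\}$ and $\sum_uu^2\mathbf 1\{|f|>u\}\lesssim f^2$. Multiply the display by $u^2$ and sum over levels. By homogeneity, every matrix $V$ satisfies
$$\mu_n(f_V^2)\lesssim\mu_m(f_V^2)+\Lambda^3\|V\|_1^2/m.$$

Since $\mu_m(f_V^2)=\|\Phi^*V\|_2^2$, Cauchy–Schwarz gives, for an absolute constant $K_1$,
$$\langle V,G_I\rangle\le K_1\sqrt{|I|/n}\,\Big(\|\Phi^*V\|_2+\sqrt{\Lambda^3/m}\,\|V\|_1\Big).$$
The right side is the support function of the compact convex set
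$$\Big\{\Phi v+R:\ \|v\|_2\le K_1\sqrt{|I|/n},\ \ \|R\|_\infty\le K_1\sqrt{|I|\Lambda^3/(nm)}\Big\}.$$
Hence $G_I$ belongs to this set. ∎

### D.3 Proof of Theorem 4.2

Privacy follows from Lemma 5.1. Take $\eta=K\Lambda^{3/2}(n\epsilon m)^{-1/4}$ for a large absolute constant $K$. We may assume $\eta\le1$. Since $m\le n\epsilon$,
$$n\epsilon m\eta^4=K^4\Lambda^6,\qquad n\epsilon\eta^2\ge K^2\Lambda^3.\tag{5}$$

Put $\lambda=\eta T\lesssim\Lambda/\eta$. Fix samples for which Lemma 5.2 holds and $\|\hat G-G\|_\infty\le\eta$. These have probability at least $1-2\zeta/3$.

Call $\omega$ *bad* if $\operatorname{gap}_{\hat G}(\omega)>7\eta$. We show that $q_D$ has total mass at least $1/2$ and puts mass at most $\zeta/20$ on bad sequences. This gives $\mathsf{DG}\le16\eta$ with overall probability at least $1-\zeta$.

**Step 1: the total mass is at least $1/2$.** For a matrix $R$, let $h_t(\pi)=\eta\sum_{j<t}R(\pi,\pi_j)$, so that $|h_t|\le\lambda\|R\|_\infty$. Then
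$$\langle\nabla_H\log P_H(\omega),R\rangle=\sum_t\big(h_t(\pi_t)-\mathbb E_{P_H}[h_t(\pi_t)\mid\pi_{<t}]\big).\tag{6}$$
Hoeffding's lemma, applied to the normalizer in each round, gives
$$\log P_{H-R}(\omega)\ge\log P_H(\omega)-\langle\nabla\log P_H(\omega),R\rangle-\tfrac12T\lambda^2\|R\|_\infty^2.\tag{7}$$

A Gaussian change of variables gives
$$\bar P_{\hat G-\Phi v-R}(\omega)=\mathbb E_\xi\Big[P_{\hat G+\Phi\xi-R}(\omega)\,e^{-\langle v,\xi\rangle/s^2-\|v\|_2^2/(2s^2)}\Big].$$
Consider the joint law in which $\xi$ is Gaussian and $\omega\sim P_{\hat G+\Phi\xi}$. Insert (7), and apply Jensen's inequality to the conditional law of $\xi$ given $\omega$. For all $v$ and $R$, this yields
$$\log\frac{\bar P_{\hat G-\Phi v-R}(\omega)}{\bar P_{\hat G}(\omega)}\ge-\langle Z(\omega),\Phi v+R\rangle-\frac{\|v\|_2^2}{2s^2}-\frac{T\lambda^2\|R\|_\infty^2}2,\tag{8}$$
where
$$Z(\omega)=\nabla\log\bar P_{\hat G}(\omega)=\mathbb E\big[\nabla\log P_{\hat G+\Phi\xi}(\omega)\mid\omega\big].$$
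To identify the linear term in (8), note that Jensen's inequality produces some linear function of $(v,R)$ and holds with equality at zero. That function must therefore be the derivative of the left side at zero.

Given $\xi$, expression (6) with $R=G_{x_i}$ is a martingale sum. It is sub-Gaussian with variance proxy $T\lambda^2$. By Jensen's inequality,
$$\mathbb E\max_{i\le n}|\langle Z(\omega),G_{x_i}\rangle|\le\lambda\sqrt{2T\log(2n)}\lesssim\Lambda^2/\eta^2.$$
By Markov's inequality, the maximum is $O(\Lambda^2/\eta^2)$ on a set of $\bar P_{\hat G}$-probability at least $1/2$.

For $\omega$ in this set and every $I$, combine (8), Lemma 5.2 and (5):
$$\log\frac{\bar P_{\hat G}(\omega)}{\bar P_{\hat G-G_I}(\omega)}\le\frac{|I|}n\cdot O\Big(\frac{\Lambda^2}{\eta^2}+\frac{\Lambda^6}{m\eta^4}\Big)\le\kappa|I|.$$
The left inequality of Lemma 5.1 now gives $q_D(\omega)\ge\bar P_{\hat G}(\omega)$ on this set.

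**Step 2: one law dominates all deletions of a given size.** Fix $\xi$ and $d\in\{0,\dots,n\}$, and put $\Gamma=\hat G+\Phi\xi$. For $\nu\in\Delta([n])$, let
$$H(\nu)=\Gamma-\frac dn\sum_i\nu_iG_{x_i}.$$
Every $\Gamma-G_I$ with $|I|=d$ has this form.

The loss $\nu\mapsto-\log P_{H(\nu)}(\pi_t\mid\pi_{<t})$ is convex. Its partial derivatives are at most $2\lambda d/n$ in absolute value. Run exponentiated gradient on these losses. It produces weights $\nu_t$ that depend only on $\pi_{<t}$. On every sequence, its regret is at most
$$(2\lambda d/n)\sqrt{2T\log n}\le\kappa d/2,$$
where the inequality follows from (5).

Let $\mathbb Q_{d,\xi}$ be the probability law with conditionals $P_{H(\nu_t)}(\cdot\mid\pi_{<t})$. The regret bound says that
$$\max_{|I|=d}P_{\Gamma-G_I}(\omega)\le e^{\kappa d/2}\,\mathbb Q_{d,\xi}(\omega)\qquad\text{for all }\omega.$$
By the right inequality of Lemma 5.1,
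$$q_D(\text{bad})\le\sum_{d=0}^ne^{-\kappa d/2}\,\mathbb E_\xi\,\mathbb Q_{d,\xi}(\text{bad}).\tag{9}$$

**Step 3: the bad mass is small.** The terms of (9) with $d>20\Lambda/\kappa$ total at most $ne^{-10\Lambda}\le\zeta/100$. Now fix $d\le20\Lambda/\kappa$.

Each entry of $\Phi\xi$ is a centered Gaussian with variance at most $s^2$. So $\|\Phi\xi\|_\infty\le\eta$, except with probability $2N^2e^{-50\Lambda}$. Fix such a $\xi$. Then $\Gamma$ is antisymmetric with entries in $[-2,2]$.

Let $\mathsf p_t$ and $\mathsf q_t$ be the round-$t$ conditionals of $P_\Gamma$ and $\mathbb Q_{d,\xi}$. Their logits differ by at most $\lambda d/n$, which is at most $\eta/4$ by (5). Thus $\|\mathsf p_t-\mathsf q_t\|_1\le\eta$.

The regret bound for exponential weights gives, for every sequence,
$$T\operatorname{gap}_\Gamma(\omega)\le\sum_t\langle\mathsf p_t,\Gamma(\cdot,\pi_t)\rangle+L/\eta+2\eta T.$$
Under $\mathbb Q_{d,\xi}$, the $t$-th summand lies in $[-2,2]$. By antisymmetry, its conditional mean is
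$$\mathsf p_t^\top\Gamma\mathsf q_t=\mathsf p_t^\top\Gamma(\mathsf q_t-\mathsf p_t)\le2\eta.$$
By the Azuma–Hoeffding inequality, the sum is at most $3\eta T$, except with probability $e^{-\eta^2T/8}\le e^{-12\Lambda}$. In that case $\operatorname{gap}_\Gamma(\omega)\le6\eta$, so $\omega$ is not bad.

Hence $\mathbb E_\xi\mathbb Q_{d,\xi}(\text{bad})\le\zeta/(50n)$. The right side of (9) is thus at most $\zeta/100+(n+1)\zeta/(50n)\le\zeta/20$. ∎

### D.4 Proofs of the Corollaries

*Proof of Corollary 4.3.* The upper bounds come from Theorems 4.1 and 4.2, with $\Lambda\asymp L$, and from solving the empirical game on the public prompts. The last method has gap $O(\sqrt{L/m})$, and $\mathfrak r=\sqrt{L/m}$ when $m>n\epsilon$.

For the lower bounds, apply Theorem 3.1 with $\eta$ a small constant multiple of, respectively,
$$\min\Big\{\frac{C^{1/4}L^{3/4}}{\sqrt{n\epsilon}},\Big(\frac L{n\epsilon}\Big)^{1/3}\Big\},\qquad\Big(\frac{L^2}{n\epsilon}\Big)^{1/3},\qquad\mathfrak r.$$
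Each of these lies between $(n+m)^{-1/2}$ and $1$, so $N^{-1/8}\le\eta\le c$. The other two hypotheses follow by substitution. In the first expression, the first term is the smaller one exactly when $n\epsilon\ge C^{3/2}L^{5/2}$. ∎

*Proof of Corollary 4.4.* (a) We use the regression lemma of Zhou et al. (2025, Appendix B). For $\epsilon\le1$, it states that the exponential mechanism with square loss is $\epsilon$-DP and, with probability at least $1-\zeta/2$, returns $\hat\ell$ with
$$\mathbb E_{x\sim\rho,\ a,b\sim\pi_{\sf ref}(x)}(\hat\ell-\ell^\star)^2\lesssim\frac{\log(2|\mathcal L|/\zeta)}{n\epsilon}+\alpha.$$

Apply it to half of the records. Replace $\hat\ell$ by its antisymmetric part, which does not increase the error. Then run Algorithm 1 or 2 with $\hat\ell$ on the other half, discarding surplus public prompts if needed. The halves are disjoint, so the result is $\epsilon$-DP.

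Since $\mathbb E[w_\pi(x,a)^2w_{\pi'}(x,b)^2]\le B^2$, Cauchy–Schwarz shows that each payoff changes by at most $B$ times the root mean square error.

(b) Run Algorithm 1 with $G_{x_i}$ replaced by the antisymmetric matrix
$$(\pi,\pi')\mapsto\frac{y_i}{2B^2}\Big(w_\pi(x_i,a_i^1)\,w_{\pi'}(x_i,a_i^0)-w_\pi(x_i,a_i^0)\,w_{\pi'}(x_i,a_i^1)\Big).$$
Its entries lie in $[-1,1]$. Corruption moves the conditional mean of $y_i$ by at most $2\alpha$, so the mean of this matrix is within $2\alpha/B^2$ of $G/B^2$. The proof of Theorem 4.1 then gives the upper bound.

The first term is necessary by Corollary 4.3(i). For the second, take one prompt, two responses, the two deterministic policies, and $\ell^\star(x,1,0)=\pm\alpha$. Under either sign, corruption can make every label a fair coin. A mixture with weight $p$ on response $1$ has duality gaps $2\alpha(1-p)$ and $2\alpha p$ in the two cases. So for one of the signs, $\mathsf{DG}\ge\alpha$ with probability at least $1/2$. ∎
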